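# Labels in the Norms: Symmetry Breaking in Shaped Deep Bayesian MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two classes are perfectly symmetric, does a network drawn from the Bayesian posterior represent them by hidden vectors of the same length? We answer this question for shaped MLPs of depth $L$ and width $N$, trained on $P$ orthogonal inputs, in the regime $LP/N=\tau$ of Hanin and Jiang. For leaky ReLU and for smooth activations with $\phi''(0)\neq0$, we prove that the evidence at every $\tau$ is given by a five-dimensional control problem, whose optimizers determine the overlap between labels and hidden norms. The overlap vanishes on an interval of small $\tau$, so no expansion in $LP/N$ detects it. For a family of smooth activations it is non-zero at larger $\tau$: the posterior picks one class at random and lengthens its representations. We compute the critical depth in the limit of strong non-linearity. We also show that the first-order criterion for depth to increase the evidence changes when $P\to\infty$ is taken before $\tau\to0$.

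## 1 Introduction

The ratio $\tau=LP/N$ measures how far a deep Bayesian network is from a kernel method [HZ23, HZ24]. Using the Neural Covariance SDE (NSDE) of [LNR22], Hanin and Jiang [HJ26] computed the evidence and predictive posterior of shaped non-linear MLPs to first order in $\tau$. At that order the correction is the sum of a deep linear term and an infinite-width term. Finite width and non-linearity do not yet interact.

We study a question whose answer depends entirely on their interaction. Take orthogonal inputs of equal length, half labeled $+1$ and half labeled $-1$. Exchanging the classes preserves the posterior law of the conjugate kernel. *Can one nevertheless read the labels from the diagonal of a kernel drawn from this posterior?* For linear networks and odd activations one cannot. Their NSDE is invariant under conjugation by diagonal sign matrices, so the posterior law of the diagonal ignores the signs of the labels.

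We show that an even component in the activation changes the answer through a phase transition. The tool is an exact large-$P$ solution at every $\tau$ (Section 2). Section 4 lists its consequences, and the appendices contain the proofs.

### 1.1 Preliminaries and setup

**Model.** The conjugate kernel $\Phi^{(L)}$ is the normalized Gram matrix of the last hidden layer. Give the weights the standard Gaussian prior, and shape the activation at scale $\sqrt{N/(c_{\rm act}P)}$ as in [HJ26]. At fixed $P$, let $N,L\to\infty$ with $LP/N\to\tau$. Then $\Phi^{(L)}$ converges in law to $\Phi_\tau$, where
$$d\Phi_t=b(\Phi_t)\,dt+P^{-1/2}\Phi_t^{1/2}dB_t\Phi_t^{1/2},\qquad b_{ij}(\Phi)=\psi(\Phi_{ij},\Phi_{ii},\Phi_{jj}),\tag{1}$$
and this SDE does not explode ([LNR22]; see [HJ26, Appendix A]). The Brownian matrix $B$ is symmetric, with variance $2$ on the diagonal and $1$ off it. For smooth $\phi$ and for leaky ReLU, respectively,
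$$\psi(r,d_1,d_2)=c\big[d_1d_2+2r^2-\tfrac32r(d_1+d_2)\big]-\gamma r\big(\tfrac{d_1+d_2}2-1\big),$$
$$\psi(r,d_1,d_2)=c\sqrt{d_1d_2}\,(\sin\varphi-\varphi\cos\varphi),\qquad \cos\varphi=r/\sqrt{d_1d_2}.$$
In the smooth case $c=c_{\rm act}\phi''(0)^2/4$ and $\gamma=-c_{\rm act}(\frac34\phi''(0)^2+\phi'''(0))$, and we assume $\gamma\ge0$ as in [HJ26]. In the ReLU case $c=c_{\rm act}(c_+-c_-)^2/2\pi$ and we set $\gamma=0$. Throughout, $c>0$. In both cases $\chi(d):=\psi(d,d,d)=-\gamma d(d-1)$.

**Data.** We take $\Phi_0=\rho I$ with $\rho>0$. The labels $Y_i$ are uniformly bounded, have mean $\bar Y$, and have empirical variance tending to $\nu>0$.

**Bayesian inference.** Fix a temperature $T=1/\beta>0$ and put
$$\Lambda(A,y)=\det(A+T)^{-1/2}\exp\big(-\tfrac12y^\top(A+T)^{-1}y\big).$$
Up to a factor $(2\pi)^{P/2}$, the partition function of [HJ26] at zero source is the evidence $Z_P=\mathbb E\Lambda(\Phi_\tau,Y)$. The posterior has density $\Lambda(\Phi_\tau,Y)/Z_P$ with respect to the prior. Since $\Lambda$ is bounded and continuous, this is the weak limit of the MLP posterior.

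**Order parameter.** We measure the overlap between labels and squared hidden norms by
$$R=\frac1{\sqrt P}\sum_{i=1}^P(Y_i-\bar Y)(\Phi_\tau)_{ii}.$$
The posterior is *symmetric* if $R\to0$ in posterior probability. It is *broken* if, for some $r>0$, $|R|\ge r$ with posterior probability tending to one.

The centered diagonal of $\Phi_\tau$ has bounded Euclidean norm (Lemma 2). In the broken phase, the sample correlation between label and squared norm therefore stays bounded away from zero. For balanced $\pm1$ labels, class exchange makes its two signs equally likely.

## 2 Main idea: closing the NSDE along one direction

For a linear network, $v^\top\Phi_tv$ solves a scalar SDE, which [HJ26] insert into a Fourier representation of the evidence. A non-linear drift destroys this closure. We restore it, to exponential accuracy in $P$, using five variables. For a unit vector $v\perp\mathbf 1$, these are:

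- the mean entry $q$ of $\Phi$;
- the excess $m$ of the mean diagonal entry $d=q+m$ over $q$;
- the component $w$ of the row means along $v$;
- the component $n$ of the diagonal along $v$;
- the conditional variance $s=v^\top\Phi v-w^2/q$.

Write $\psi,\psi_1,\psi_{12},\dots$ for $\psi$ and its partial derivatives at $(q,d,d)$, and define
$$g=\chi-\psi-m\psi_1,\qquad Q(u,n)=(\psi-q\psi_1+q^2\psi_{11})u^2+2(q\psi_{12}-\psi_2)un+\psi_{23}n^2.$$
Both are non-negative. Indeed, differentiation gives
$$\text{smooth:}\quad g=2cm^2,\qquad Q=c\big[(n-du)^2+2q^2u^2\big];$$
$$\text{ReLU:}\quad g=cd(\varphi-\sin\varphi),\qquad Q=\frac{cd}{\sin\varphi}\Big(u-\frac n{2d}\Big)^2.$$
For a control $h\in L^2([0,\tau];\mathbb R^4)$, consider
$$\begin{aligned}\dot q&=\psi+\sqrt2\,qh_1,\qquad \dot m=\chi-\psi,\\ \dot s&=\psi_1s+g+Q(w/q,n)+\sqrt2\,sh_2,\\ \dot w&=\psi_1w+\psi_2n+\omega,\qquad \omega=\sqrt2\,wh_1+\sqrt{qs}\,h_3,\\ \dot n&=\chi'n+2\omega+\sqrt2\,mh_4,\end{aligned}\tag{2}$$
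started from $(q,m,s,w,n)=(0,\rho,\rho,0,0)$. Because $w/q$ is singular at $t=0$, the solution means the limit of those with $q_0=\iota\downarrow0$ (Lemma 7). Let $s^0$ denote the solution for $h=0$, and let
$$\ell(s)=-\tfrac12\log(s+T)-\frac{\nu}{2(s+T)}.$$

**Theorem 1 (Evidence and overlap at every depth).** *For every $\tau>0$,*
$$\lim_{P\to\infty}\frac1P\log Z_P=F(\tau):=\max_h\Big\{\ell(s_\tau)-\frac12\|h\|_{L^2}^2\Big\}.\tag{3}$$
*Suppose also that $\nu\ne s^0_\tau+T$. Let $\alpha_\pm$ and $\sigma_\pm$ be the largest and smallest values, over maximizers, of*
$$\alpha=\frac{(\nu-s_\tau-T)\,n_\tau^2}{(s_\tau+T)^2},\qquad \sigma=\Big|\frac{\nu}{s_\tau+T}-1\Big|.$$
*Then $\alpha_-\ge0$ and $\sigma_->0$. For each $\epsilon>0$, with posterior probability $1-e^{-\Omega(P)}$,*
$$\nu\sqrt{\alpha_-}/\sigma_+-\epsilon\le|R|\le\nu\sqrt{\alpha_+}/\sigma_-+\epsilon.\tag{4}$$

Put $\xi=(h_3,h_4)$. The map $\xi\mapsto-\xi$ reverses $(w,n)$ and preserves the objective. A non-zero $\xi$ describes weight fluctuations that write the labels into the norms. Later layers read them back through the quadratic term $Q$. The cost and the gain are both quadratic in $\xi$, which is why a threshold appears.

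**Assumptions.** We use the sequential limit of [HJ26], positive temperature, and exactly orthogonal inputs. The depth criteria of [HJ26] are stated for nearly orthogonal inputs. We do not treat correlated inputs.

## 3 In relation to prior literature

**Bayesian inference at large depth and width.** Deep linear networks are solvable because their outputs are Gaussian scale mixtures [LS21, HZ23]. For shaped non-linear networks, [HZ24, HJ26] work to first order in $\tau$. The large-$P$ spectrum of the linear NSDE is found in [LDNR26]. At fixed depth, scalar kernel renormalization is a successful approximation [Pac+23, Bag+26a], and [Cam+25] proves a reduction to linear models for a matched teacher. Theorem 1 gives a rigorous scalar renormalization for non-linear shaped networks, with deterministic labels and no restriction on $\tau$.

**Symmetry breaking.** The transitions in [vMS25, Bag+26b] break the permutation symmetry among *neurons*. The symmetry broken here exchanges *classes*, and it is detected by the kernel, which does not depend on how neurons are ordered. For linear networks, [Gaw+26] study the class-symmetric solutions of the kernel equations. We know of no earlier result showing that the posterior can leave such solutions through the diagonal of the kernel.

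**Methods.** The Fourier step follows [HJ26]. The entrywise expansion of the drift is in the spirit of El Karoui [ElK10]. Low-rank terms produced by norm fluctuations are known from such expansions [CB16]. They do not affect the limiting spectral distribution, but here they can change the evidence by a factor $e^{\Theta(P)}$.

## 4 Overview of technical takeaways

The following statements are made precise in Appendix C.

### 4.1 The phase transition

- `Takeaway 1`: **Small depth is exactly symmetric.** Let $\nu\ne\rho+T$. For every activation above, all maximizers have $\xi=0$ on an interval $0<\tau<\tau_0$, and $R\to0$.

Now take a smooth activation, put $s_c=\frac\rho2e^{2/9}$, and assume $T\le\rho/2$ and $\nu>s_c+T$. This includes $\rho=1$, balanced $\pm1$ labels and $T\le0.37$.

- `Takeaway 2.1`: **Depth breaks the symmetry.** If $\gamma=0$, then for every $c>0$ the posterior is broken for all large $\tau$. Examples are $\phi(x)=x+x^2-x^3/2$ and the normalized softplus centered at $\log(7/4)$.

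- `Takeaway 2.2`: **The critical depth.** As $c\to\infty$ and $\gamma\to0$, the transition occurs at
$$\tau_c=\frac{8\,(s_c+T)^2}{9\,s_c\,(\nu-s_c-T)}.\tag{5}$$
Just above it, the limiting value of $|R|$ is of order $\sqrt{\tau-\tau_c}$. For $\rho=\nu=1$ and small $T$, the critical value is $LP/N\approx1.48$.

We do not prove that there is only one threshold at finite $c$, and we do not know whether ReLU networks ever break the symmetry. Theorem 1 turns both into questions about (2).

### 4.2 When is a little depth beneficial?

- `Takeaway 3`: **The limits $\tau\to0$ and $P\to\infty$ give different slopes.** With $\psi_0=\psi(0,\rho,\rho)$,
$$F'(0^+)=\rho^2\ell'(\rho)^2+(\chi(\rho)-\psi_0)\,\ell'(\rho).\tag{6}$$

The criteria in [HJ26, Takeaways 3.1 and 3.2] differentiate at fixed $P$. With $\|\tilde y\|^2=(\sum_iY_i)^2/P$ of order one, their expressions equal
$$F'(0^+)+\frac{\psi_0}{2(\rho+T)^2}\big(\|\tilde y\|^2-\rho-T\big).$$
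The extra term comes from the rank-one part $\psi_0\mathbf 1\mathbf 1^\top$ of the drift and does not survive at fixed $\tau>0$. It can reverse the conclusion. For ReLU with $\|\tilde y\|^2<\rho+T$ and $\nu$ slightly below $\rho+T$, the derivative at fixed $P$ is negative, while $F'(0^+)>0$.

## A Reducing the prior to a rotation-invariant model

Fix a large $K$. An event is *negligible* if its probability is at most $e^{-KP}$ times a polynomial in $P$. Constants $C$, and those implicit in $O$ and $\asymp$, may depend on $K$ and the model. They do not depend on $P$ or on the small parameters $\iota,\eta,\Delta$ below. We take $P$ large in terms of all of these.

We will discard a bounded number of inputs. So $\Phi$ may be any principal submatrix of size $p=P-O(1)$, which again solves (1). We write $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. We use Schur's inequalities: $\|A\circ A'\|\le\|A\|\|A'\|$, and $\|A\circ A'\|\le\max_iA_{ii}\,\|A'\|$ when $A\succeq0$.

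Let $\mathcal N$ be a continuous local martingale started at zero, with values in matrices of size at most $P\times P$, including vectors and scalars. We say that it has *rate* $\kappa_t$ if $d\langle u^\top\mathcal Nv\rangle_t\le\kappa_t^2\,dt/P$ for all unit vectors $u,v$. The next lemma is proved in Appendix D.

**Lemma 1 (Martingale bound).** *Outside a negligible event, $\|\mathcal N_t\|^2\le C(P^{-2}+\int_0^t\kappa^2)$ for all $t$ such that $\int_0^t\kappa^2\le P$.*

### A.1 Coordinates and a priori bounds

Let $V=\mathbf 1^\perp\subset\mathbb R^p$, with orthogonal projection $\Pi$. Define
$$q=\frac{\mathbf 1^\top\Phi\mathbf 1}{p^2},\quad w=\frac{\Pi\Phi\mathbf 1}p,\quad M=\Pi\Phi\Pi,\quad m=\frac{\operatorname{tr}M}p,\quad n=\Pi\operatorname{diag}\Phi.$$
Then $\Phi_{ij}=q+w_i+w_j+M_{ij}$ and $\Phi_{ii}=d+n_i$, so $M_{ii}=m+n_i-2w_i$. On $\mathbb R\oplus V$, set
$$z=\frac w{\sqrt q},\quad S=M-zz^\top,\quad H=\begin{pmatrix}\sqrt q&z^\top\\0&S^{1/2}\end{pmatrix},\quad G=H^\top H=\begin{pmatrix}q&w^\top\\w&M\end{pmatrix}.$$
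Since $G$ is a fixed congruence of $\Phi$, its martingale part is $P^{-1/2}\int H^\top dB\,H$ for a symmetric Brownian matrix, again called $B$. Write $\mathcal N^w,\mathcal N^M$ for its blocks. The martingale part of $n$ is $2\mathcal N^w+a$, where $a=\Pi\operatorname{diag}\mathcal N^M$.

Let $M^\circ$ be the off-diagonal part of $M$, and put
$$X=M^\circ\circ M^\circ,\qquad \eta_t=\|z\|_\infty+\|n\|_\infty+\max_{i\neq j}|M_{ij}|.$$

**Lemma 2 (A priori bounds).** *Outside a negligible event, for all $t\le\tau$,*
$$\Phi_{ii}\le C,\quad \Phi\succeq C^{-1}I,\quad \|M\|+|n|\le C,\quad q\asymp t+P^{-1},\quad |w|\le Cq.$$
*In particular $S\succeq C^{-1}$ on $V$ and $m\asymp1$. On each interval of a fixed time mesh $\Delta$, the processes $q,m,w,n,M,S$ oscillate by at most $C\sqrt\Delta$ in norm.*

*Proof.* The process $\log\Phi_{ii}$ has drift at most $\gamma$ and rate $\sqrt2$, so Lemma 1 bounds it above.

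Next, $b=b^+-\Gamma\Phi-\Phi\Gamma$ with $b^+\succeq0$ and $\Gamma$ diagonal. In the smooth case, $b^+_{ij}=c(\Phi_{ii}\Phi_{jj}+2\Phi_{ij}^2)$ and $2\Gamma_{ii}=(3c+\gamma)\Phi_{ii}-\gamma$. For ReLU, $b^+_{ij}=\frac{\pi c}2\mathbb E|x_ix_j|$ with $x\sim N(0,\Phi)$, and $\Gamma=\frac{\pi c}4I$.

Hence $\log\det\Phi$ has drift locally bounded below and constant volatility, so $\Phi$ stays invertible. By Itô's formula, $\Phi^{-1}$ has rate $\sqrt2\|\Phi^{-1}\|$ and drift $\preceq\Gamma\Phi^{-1}+\Phi^{-1}\Gamma+2\Phi^{-1}$. Lemma 1 gives $\|\Phi_t^{-1}\|^2\le C+C\int_0^t\|\Phi^{-1}\|^2$, and Grönwall's inequality gives $\Phi\succeq C^{-1}I$.

All off-diagonal arguments of $\psi$, and the point $(q,d,d)$, now lie in a compact set near which $\psi$ is smooth. Extend $\psi$ from there with bounded derivatives, keeping it symmetric in its last two arguments. Also $\eta_t\le C$, because $z_i^2\le M_{ii}$. Define
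$$\zeta_i=|w_i|+|n_i|,\qquad \mathcal V=1+\|M\|+|\zeta|^2,\qquad l=\psi_{11}w+\psi_{12}n,$$
$$f_i=\psi(q+w_i,d+n_i,d)-\psi=\psi_1w_i+\psi_2n_i+O(\zeta_i^2),$$
$$\mathcal Q=\psi_{11}ww^\top+\psi_{12}(wn^\top+nw^\top)+\psi_{23}nn^\top.$$
Taylor's formula gives
$$b=\psi\mathbf 1\mathbf 1^\top+f\mathbf 1^\top+\mathbf 1f^\top+\psi_1M+gI+\mathcal Q+\tfrac12\psi_{11}X+E,\tag{7}$$
where $E_{ii}=O(\zeta_i)$ and, for $i\ne j$,
$$E_{ij}=M_{ij}(l_i+l_j)+O\big(|M_{ij}|^3+|M_{ij}|(\zeta_i^2+\zeta_j^2)+\zeta_i\zeta_j(\zeta_i+\zeta_j)\big).$$
We have $\sum_jM_{ij}^2\le M_{ii}\|M\|\le C\mathcal V$. Bound $X$ and the term $|M_{ij}|^3$ by row sums. Write the first term of $E_{ij}$ as products of $M^\circ$ with a diagonal matrix, and bound the other terms in Frobenius norm. This yields $\|X\|\le C\mathcal V$ and $\|E\|\le C\eta_t\mathcal V$.

Since $w$ and $n$ have mean zero, we obtain the following drifts and rates.

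| Process | Drift | Rate |
|---|---|---|
| $q$ | $\psi+O(\mathcal V/P)$ | $\sqrt2\,q$ |
| $m$ | $\chi-\psi+O(\mathcal V/P)$ | $C\mathcal V/\sqrt P$ |
| $w$ | $\psi_1w+\psi_2n+O(\eta_t\sqrt{\mathcal V}+\mathcal V/\sqrt P)$ | $C\sqrt{q\mathcal V}$ |
| $n$ | $\chi'n+O(\eta_t\sqrt{\mathcal V})$ | $C\sqrt{\mathcal V}$ |
| $M$ | $\psi_1M+g\Pi+\mathcal Q+\Pi(\frac12\psi_{11}X+E)\Pi$ | $C\mathcal V$ |

Until $\mathcal V$ reaches $P^{1/4}$, Lemma 1 gives $\mathcal V_t^2\le C+C\int_0^t\mathcal V^2$. Hence $\mathcal V\le C$ throughout.

The drift of $q$ is $\psi(0,d,d)+O(q)+O(1/P)$, where $\psi(0,d,d)\asymp1$. Its noise is $P^{-1/2}q\,dB_{00}$, with $|B_{00}|\le C\sqrt P$. Variation of constants from $q_0=\rho/p$ gives $q\asymp t+P^{-1}$. The table and Lemma 1 then give $|w_t|\le C(t+P^{-1})$.

The oscillation bounds follow from Lemma 1 started at the mesh points. For $S$ we also use that $ww^\top/q$ is Lipschitz on the cone $|w|\le Cq$. ∎

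### A.2 Small entries

**Lemma 3 (The entrywise square).** *Outside a negligible event, $\|\Pi X_t\Pi\|^2\le C(P^{-1}+\int_0^t\eta_r^2\,dr)$ for all $t\le\tau$.*

*Proof.* For $i\ne j$,
$$dX_{ij}=2M_{ij}\,dM_{ij}+P^{-1}(M_{ii}M_{jj}+M_{ij}^2)\,dt.$$
After compression by $\Pi$ the last term has norm $O(1/P)$, because $\Pi\operatorname{diag}M=n-2w$ is bounded. The martingale part has rate $C\eta_t$, because $\sum_{i\ne j}u_i^2M_{ij}^2v_j^2\le\eta_t^2$ for unit $u,v$.

The matrices $M^\circ\circ\mathcal Q$, $M^\circ\circ X$ and $M^\circ\circ E$ have norm $O(\eta_t)$, by diagonal multiplication, row sums and Schur's inequality respectively. If $A$ is symmetric and bounded, then $\Pi A\Pi-A=(x\mathbf 1^\top+\mathbf 1x^\top)/\sqrt p$ with $|x|\le C$. The entrywise product of this difference with $M^\circ$ has norm $O(P^{-1/2})$.

The drift of $\Pi X\Pi$ is therefore $2\psi_1\Pi X\Pi+O(\eta_t+P^{-1/2})$. Since $\|X_0\|=O(1/P)$, Lemma 1 and Grönwall's inequality finish the proof. ∎

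A single large entry need not be a negligible event. Many large entries are.

**Lemma 4 (Deletion).** *For each $\eta>0$ there is $k$ such that, outside a negligible event, one can delete at most $k$ inputs so that the remaining subsample has $\sup_{t\le\tau}\eta_t\le\eta$.*

*Proof.* Fix $j_0$ disjoint pairs of indices, and collect the corresponding off-diagonal entries of $M$ in a vector $\mu$. By (7), the drift of $M_{ij}$ is $O(|M_{ij}|+\zeta_i+\zeta_j+P^{-1/2})$. So $\mu$ has drift $O(1+|\mu|)$ and rate $C$. Lemma 1 and Grönwall's inequality give $\sup_t|\mu_t|\le C$, with $C$ independent of $j_0$. A union bound covers all choices of the pairs, of which there are at most $P^{2j_0}$.

Fix $\eta'>0$ and take $j_0>C^2/\eta'^2$. At any time, the graph of pairs with $|M_{ij}|>\eta'$ has no matching of size $j_0$, so $2j_0$ vertices cover it. At most $C/\eta'^2$ indices have $\zeta_i>\eta'$. Delete both sets at each point of a mesh with $C\sqrt\Delta\le\eta'$.

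At all times, the remaining entries of $\Phi$ are within $C\eta'$ of $q$ off the diagonal and of $d$ on it. The subsample's own $w_i$, $n_i$ and off-diagonal $M_{ij}$ are thus $O(\eta')$. By Lemma 2 for the subsample, $z_i^2\le\|w\|_\infty|w|/q\le C\eta'$. Take $\eta'$ small. ∎

### A.3 The invariant model and the coupling

Fix $\iota\in(0,1)$. Let $\hat B$ be a symmetric Brownian matrix on $\mathbb R\oplus V$, and let $W$ be an independent standard Brownian motion on $V$. With all coefficients evaluated at the hatted variables, define
$$d\hat G=\begin{pmatrix}\psi&(\psi_1\hat w+\psi_2\hat n)^\top\\ \psi_1\hat w+\psi_2\hat n&\psi_1\hat M+gI+\hat{\mathcal Q}\end{pmatrix}dt+P^{-1/2}\hat H^\top d\hat B\,\hat H,$$
$$d\hat m=(\chi-\psi)\,dt,\qquad d\hat n=\chi'\hat n\,dt+2\,d\hat{\mathcal N}^w+d\hat a,\qquad d\hat a=\sqrt{2/P}\,\hat m\,dW.$$
Start from $\hat q=\iota$, $\hat m=\rho$, $\hat M=\rho I$ and $\hat w=\hat n=0$. Here $\hat n$ is a separate variable, no longer tied to a diagonal. The law of this system is therefore invariant under rotations of $V$.

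Read $Q$ as a matrix by replacing products with symmetrized outer products. Itô's formula gives
$$d\hat S=\big[(\psi_1-P^{-1})\hat S+gI+Q(\hat w/\hat q,\hat n)\big]dt+P^{-1/2}\hat S^{1/2}d\hat B_{VV}\hat S^{1/2}.\tag{8}$$

The coefficients are locally Lipschitz on $\{\hat G\succ0,\hat m>0\}$, and the solution stays in this set for the following reasons.

- $\hat d$ has drift $\chi$ and rate at most $\sqrt2\hat d$, so it stays in $(0,\infty)$ and $\psi_1$ is locally bounded.
- The drift of $\hat m$ is at least $\psi_1\hat m$, and that of $\hat q$ is $\psi(0,\hat d,\hat d)+O(\hat q)$.
- The drift of $\operatorname{tr}\hat M+|\hat w|^2+|\hat n|^2$ grows at most linearly in that quantity.
- Since $g,Q\ge0$, the drift of $\log\det\hat S$ is locally bounded below.

Apply Lemma 1 to these equations as in Lemma 2, using (8) for $\hat S^{-1}$. Outside a negligible event,
$$\hat m\asymp1,\quad\hat q\asymp t+\iota,\quad \hat S\succeq C^{-1},\quad\|\hat M\|+|\hat w|+|\hat n|\le C.\tag{9}$$
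The oscillation bounds also hold for $\hat w,\hat n,\hat M,\hat a,\hat{\mathcal N}^M$. Call the resulting rotation-invariant event $\hat\Omega$.

From now on $\eta=\iota^{3/2}$. Put $\hat a'=\Pi\operatorname{diag}\hat{\mathcal N}^M$, and define
$$\mathcal G=\{\sup_t\eta_t\le\eta\},\qquad\hat{\mathcal G}=\Big\{\sup_t\big(\hat\eta_t+\|\hat a\|_\infty+\|\hat a'\|_\infty\big)\le\eta\Big\}.$$

**Lemma 5 (Coupling).** *There are a coupling of the two systems and an event $\mathcal A$ with the following properties. On the event of Lemma 2, $\mathbb P(\mathcal A\mid\Phi)\ge\frac12$. On $(\mathcal G\cap\mathcal A)\cup\hat{\mathcal G}$, outside a negligible event,*
$$\|S_\tau-\hat S_\tau\|+|n_\tau-\hat n_\tau|\le C\sqrt\iota.$$

*Proof. Step 1: exchanging the diagonal noise.* The process $\mathcal B=B_{VV}/\sqrt2$ is a standard Brownian motion on $\operatorname{Sym}(V)$ with the Frobenius inner product. Define the injective map
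$$\mathcal F:V\to\operatorname{Sym}(V),\qquad\mathcal Fx=m^{-1}S^{1/2}\operatorname{Diag}(x)S^{1/2},$$
and let $\mathcal U$ be the isometry in its polar decomposition. We have $\mathcal F^*\mathcal F=m^{-2}\Pi(S\circ S)\Pi$ and $S\circ S=m^2I+X+O(\eta_t)$. Hence $\|\mathcal U-\mathcal F\|\le C(\eta_t+\|\Pi X\Pi\|)$.

Take a Brownian motion $W'$ on $V$ independent of $\Phi$, and set
$$dW=\mathcal U^*d\mathcal B,\qquad d\hat B_{VV}/\sqrt2=d\mathcal B+\mathcal U(dW'-dW).$$
Give $\hat B$ the same remaining blocks as $B$. This is an adapted orthogonal transformation of $(B,W')$, so $\hat B$ and $W$ are independent Brownian motions. Use them to drive the invariant model.

Put $a'=\sqrt{2/P}\int m\,dW'$ and $\mathcal A=\{\sup_t\|a'\|_\infty\le\eta\}$. Given the path of $\Phi$, the coordinates of $a'$ are Gaussian martingales of variance $O(1/P)$. This proves the first claim.

*Step 2: the exchange has a small effect.* Let
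$$e_t=\eta_t+\|\Pi X\Pi\|+\|H-\hat H\|+|m-\hat m|.$$
Write $\approx$ between martingales whose difference has rate $Ce_t$. The terms of $a$ that contain $z$ have rate $C\|z\|_\infty$, and the remaining term is $\sqrt{2/P}\int m\,\mathcal F^*d\mathcal B$. Thus $a\approx\hat a$. Replacing $\hat H$ by $H$ and using $\mathcal U^*d\hat B_{VV}=\sqrt2\,dW'$ gives $\hat a'\approx a'$ in the same way.

Define $\mathcal I(x)=\int m^{-2}S\operatorname{Diag}(dx)S$. If $x$ has rate $\kappa$, then $\mathcal I(x)$ has rate $C\kappa$. Replacing $\hat H$ by $H$ and $\mathcal U$ by $\mathcal F$, we get
$$\hat{\mathcal N}^M-\mathcal N^M\approx\mathcal I(a'-a)\approx\mathcal I(\hat a'-\hat a).$$

Suppose $x$ has rate $C$ and $\sup_t\|x_t\|_\infty\le C\eta$. Freeze $m$ and $S$ on a mesh $\Delta=\iota$. The frozen integral is a finite sum of norm at most $C\eta/\Delta$, and the remainder has rate $C\sqrt\Delta$. So $\sup_t\|\mathcal I(x)\|\le C\sqrt\iota$.

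On $\hat{\mathcal G}$ this applies to $x=\hat a'-\hat a$. On $\mathcal G\cap\mathcal A$ it applies to $x=a'-a$. Indeed, $a$ is $n-2w$ minus its integrated drift, and each coordinate of that drift is $O(\eta+P^{-1/2})$ by (7).

*Step 3: stability.* The pairs $(q,m)$ and $(\hat q,\hat m)$ solve the same Lipschitz equation, driven by $B_{00}$, up to errors $O(P^{-1/2})$. Lemma 1 and Grönwall's inequality give $|q-\hat q|+|m-\hat m|\le C\iota$. Set
$$D_t=\sqrt\iota+\sup_{r\le t}\Big(\|M_r-\hat M_r\|+|n_r-\hat n_r|+\frac{|w_r-\hat w_r|}{\sqrt{r+\iota}}\Big).$$
Since $|z|\le C\sqrt{\hat q}$,
$$|z-\hat z|\le\frac{|w-\hat w|+|z|\,|\sqrt q-\sqrt{\hat q}|}{\sqrt{\hat q}}\le CD_t.$$
The square root is operator Lipschitz on matrices bounded below, so $\|H-\hat H\|\le CD_t$.

On either $\mathcal G$ or $\hat{\mathcal G}$ we now have $\eta_t\le CD_t$. Lemma 3 then gives $e_t\le CD_t$. By the table, the drifts of $M-\hat M$, $n-\hat n$ and $w-\hat w$ are $O(D_t)$.

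By Step 2, the first two martingale parts have rate $CD_t$, apart from a term of norm $C\sqrt\iota$. The third has rate $C(\sqrt\iota+\sqrt{t+\iota}\,D_t)$, because
$$d\mathcal N^w=\sqrt{q/P}\,(z\,dB_{00}+S^{1/2}dB_{V0}).$$
Lemma 1 and the Cauchy–Schwarz inequality yield $D_t^2\le C\iota+C\int_0^tD^2$. Hence $D_\tau\le C\sqrt\iota$. ∎

For a subsample $J$, let $y_J$ be its centered label vector, and put
$$\hat\Lambda_J=\Lambda(\hat S_\tau,y_J),\qquad \hat R_J=\hat n_\tau\cdot y_J/\sqrt P.$$
Below, $\varepsilon_P$ denotes an error of at most $e^{(C_0-K)P}$, where $C_0$ depends only on $T$. Negligible events contribute such errors, since $\Lambda\le T^{-\dim/2}$.

**Proposition 6 (Comparison).** *For any Borel set $\mathcal E\subset\mathbb R$, with $C\sqrt\iota$-neighborhood $\mathcal E'$,*
$$\mathbb E[\Lambda(\Phi_\tau,Y);R\in\mathcal E]\le e^{C\sqrt\iota P}\max_{|J|\ge P-k}\mathbb E[\hat\Lambda_J;\hat R_J\in\mathcal E']+\varepsilon_P.$$
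*For the full sample, $Z_P\ge e^{-C\sqrt\iota P}\,\mathbb E\hat\Lambda-\varepsilon_P$.*

*Proof.* Eliminate the direction $\mathbf 1/\sqrt p$ from $\Phi_\tau+T$. The pivot is $pq+T\asymp P$, and the Schur complement is $S+T+O(1/P)$. The centered labels are shifted by the bounded vector $\bar Y_Jw/(q+T/p)$. So, on the event of Lemma 2,
$$\log\Lambda(\Phi_\tau,Y_J)=\log\Lambda(S_\tau,y_J)+O(\sqrt P).$$
Also $A\mapsto\log\Lambda(A,y_J)$ is $CP$-Lipschitz in operator norm on $A\succeq0$.

Deleting $k$ inputs decreases $\Lambda$ by at most a bounded factor, because their conditional covariance is at least $T$. It changes $R$ by $O(k/\sqrt P)$. Sum over the polynomially many subsamples in Lemma 4, insert $\mathcal A$ at the cost of a factor $2$, and apply Lemma 5. This proves the upper bound.

For the lower bound, rotate the invariant model by an independent Haar rotation $O$ that fixes $\mathbf 1$ and $y$. This preserves its law, $\hat\Omega$ and $\hat\Lambda$. The labels are bounded and $\nu>0$, so each coordinate vector has projection $O(P^{-1/2})$ on $\operatorname{span}(\mathbf 1,y)$. Concentration on the special orthogonal group then shows, uniformly over bounded $x$ and $A$, that
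$$\|Ox\|_\infty+\max_{i,j}\big|(OAO^\top)_{ij}-\delta_{ij}\operatorname{tr}A/P\big|\to0$$
in probability. Apply this at the points of a fine mesh, and use the oscillation bounds between them. We obtain $\mathbb E[\hat\Lambda;\hat{\mathcal G}]\ge\frac12\mathbb E[\hat\Lambda;\hat\Omega]$. Lemma 5 finishes the proof. ∎

## B Evidence and overlap: proof of Theorem 1

We need the following properties of (2), proved in Appendix D.

**Lemma 7 (The control problem).** *Start (2) from $q_0=\iota$. Uniformly over small $\iota$ and over $h$ in a ball of $L^2$,*
$$m,s\asymp1,\qquad q\asymp t+\iota,\qquad |n|+|w|/q\le C\|\xi\|.$$
*As $\iota\downarrow0$, the solution converges uniformly on balls to a limit that is Lipschitz and weakly continuous in $h$ on balls. The maximizers in (3) form a non-empty weakly compact set. If $\nu\ne s^0_\tau+T$, then $\nu-s_\tau-T$ has the same strict sign at every maximizer as at $h=0$. If that sign is negative, every maximizer has $\xi=0$.*

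Choose $K$ so that $\varepsilon_P\le e^{(F(\tau)-1)P}$. Everything below is uniform in the subsample $J$, which we drop from the notation.

### B.1 The evidence

Fix a unit vector $v\in V$. By (8), the process $(\hat q,\hat m,v^\top\hat Sv,v\cdot\hat w,v\cdot\hat n)$ solves (2) from $q_0=\iota$, with two changes. The term $h\,dt$ is replaced by $P^{-1/2}$ times a four-dimensional Brownian increment, and $s$ has the extra drift $-s/P$. The law of this process does not depend on $v$. Write $(s,n)$ for the terminal values of its third and fifth components.

For bounded Lipschitz coefficients, the Freidlin–Wentzell theorem [DZ98, Theorem 5.6.7] gives a large deviation principle at speed $P$. The rate is the least value of $\frac12\|h\|^2$ among controls reaching a given point. The theorem applies here after a cutoff, since (9) holds for every $K$ and the extra drift tends to zero.

Take $C_1$ large, let $\Omega_1=\{|\hat n_\tau|\le C_1\}$, and let $|\lambda|\le T/2C_1^2$ and $|\mu|\le\frac12$. Define
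$$\hat Z(\lambda,\mu)=\mathbb E\big[\Lambda(\hat S_\tau+\lambda\hat n_\tau\hat n_\tau^\top,\sqrt{1+\mu}\,y);\Omega_1\big].$$
We use the representation
$$\Lambda(A,y)=(2\pi)^{-(p-1)/2}\int_Ve^{ix\cdot y-x^\top(A+T)x/2}\,dx.$$
For each $x$, replace $\Omega_1$ by the larger event $\{|x\cdot\hat n_\tau|\le C_1|x|\}$. The expectation of the integrand changes by at most $\mathbb P(\Omega_1^c)e^{-T|x|^2/4}$, which integrates to $\varepsilon_P$. The new expectation involves only the projection on $x/|x|$. Undoing the Fourier integral gives
$$\hat Z(\lambda,\mu)=\mathbb E\big[\Lambda((s+\lambda n^2)I,\sqrt{1+\mu}\,y);|n|\le C_1\big]+O(\varepsilon_P).$$
Up to another such error, we may drop the indicator and replace $n^2$ by $n^2\wedge C_1^2$.

Let $\ell_\mu$ be $\ell$ with $\nu$ replaced by $(1+\mu)\nu$. Varadhan's lemma [DZ98, Theorem 4.3.1] applies to continuous exponents that are bounded above. For small $\iota,\lambda,\mu$ it gives
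$$\frac1P\log\hat Z(\lambda,\mu)\to F_\iota(\lambda,\mu)=\max_h\Big\{\ell_\mu\big(s_\tau+\lambda(n_\tau^2\wedge C_1^2)\big)-\frac12\|h\|^2\Big\}.\tag{10}$$
Only controls in a fixed ball can compete, so the cutoff is inactive for large $C_1$. By Lemma 7, $F_\iota(\lambda,\mu)\to F_0(\lambda,\mu)$ as $\iota\downarrow0$, and $F_0(0,0)=F(\tau)$. Proposition 6 with $\iota\downarrow0$ now proves (3).

### B.2 The overlap

Lemma 7 gives $\alpha_-\ge0$ and $\sigma_->0$. Consider the posterior of the invariant model, with density proportional to $\hat\Lambda\mathbf 1_{\Omega_1}$. Put
$$R_1=\frac{\hat n_\tau^\top(\hat S_\tau+T)^{-1}y}{\sqrt P},\qquad R_2=\frac{y^\top(\hat S_\tau+T)^{-1}y}P.$$
By the Sherman–Morrison formula,
$$\frac{\hat Z(\lambda,0)}{\hat Z(0,0)}=\mathbb E_{\rm post}\,e^{\frac P2(\lambda R_1^2+O(\lambda^2))+O(1)},\qquad\frac{\hat Z(0,\mu)}{\hat Z(0,0)}=\mathbb E_{\rm post}\,e^{-\frac P2\mu R_2}.$$
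As $(\lambda,\mu)\to0$, weak cluster points of maximizers for $F_0(\lambda,\mu)$ are maximizers in (3). Therefore
$$F_0(\lambda,\mu)-F(\tau)\le\frac12\max\Big\{\lambda\alpha-\frac{\mu\nu}{s_\tau+T}\Big\}+o(|\lambda|+|\mu|),$$
where the maximum is over maximizers in (3).

Fix $\epsilon>0$. Apply Markov's inequality with small fixed $\lambda$ and $\mu$ of both signs, and then take $\iota$ small. We get
$$R_1^2\in[\alpha_--\epsilon,\alpha_++\epsilon],\qquad|R_2-1|\in[\sigma_--\epsilon,\sigma_++\epsilon]\tag{11}$$
except with probability $e^{-\kappa_0P}$. The constant $\kappa_0>0$ does not depend on $\iota$.

It remains to pass from $R_1$ to $\hat R$. By rotation invariance, we may draw $y$ uniformly from its sphere without changing the posterior law of $(\hat R,R_1,R_2)$. Given $(\hat S_\tau,\hat n_\tau)$, the direction $x=y/|y|$ then has density proportional to $e^{-PR_2/2}$.

Put $u=\lambda\sqrt P\,\hat n_\tau/|y|$. For small $\lambda$, the map $x\mapsto(x+u)/|x+u|$ is a diffeomorphism of the sphere, with Jacobian $(1+u\cdot x)/|x+u|^{p-1}$. Changing variables and expanding in $\lambda$ gives
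$$\mathbb E_{\rm post}\exp\Big(P\Big[\lambda\Big(\frac{\hat R(R_2-1)}\nu-R_1\Big)+O(\lambda^2)+o(1)\Big]\Big)=1.$$
Using both signs of $\lambda$, we find $|\hat R(R_2-1)-\nu R_1|\le\epsilon$ except with probability $e^{-\kappa_0P}$, after decreasing $\kappa_0$.

Together with (11), this proves (4) for $\hat R$, at an exponential rate independent of $\iota$. Take $\iota$ so small that $C\sqrt\iota$ and $|F_\iota(0,0)-F(\tau)|$ are much smaller than this rate and than $\epsilon$. Proposition 6 then transfers (4) to $R$. ∎

## C Solving the control problem

**Theorem 2 (Phase transition).**

1. *For every activation of Section 1.1, (6) holds. If $\nu\neq\rho+T$, the posterior is symmetric for all sufficiently small $\tau$.*

*Now let the activation be smooth, with $T\le\rho/2$ and $\nu>s_c+T$.*

2. *Fix $\tau\ne\tau_c$. For all sufficiently large $c$ and small $\gamma\ge0$, the posterior is symmetric if $\tau<\tau_c$ and broken if $\tau>\tau_c$. In the second case, both bounds in (4) with $\epsilon=0$ tend to a number $r_*(\tau)>0$ as $c\to\infty$ and $\gamma\to0$. Moreover $r_*(\tau)\asymp\sqrt{\tau-\tau_c}$ as $\tau\downarrow\tau_c$.*
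3. *If $\gamma=0$, then for every $c>0$ the posterior is broken for all sufficiently large $\tau$.*

Let $s^\circ$ be the solution obtained by setting $\xi=0$ and keeping $h_1,h_2$. This leaves $q$ and $m$ unchanged, so
$$\tfrac d{dt}(s-s^\circ)=(\psi_1+\sqrt2h_2)(s-s^\circ)+Q(w/q,n).\tag{12}$$
The estimates below are made for $q_0=\iota$ and pass to the limit $\iota\downarrow0$.

### C.1 Small depth

*Proof of part 1.* For $\tau\le1$, maximizers lie in a fixed ball. Lemma 7 and (12) give $0\le s_\tau-s_\tau^\circ\le C\tau\|\xi\|^2$. Removing $\xi$ saves $\frac12\|\xi\|^2$, so all maximizers have $\xi=0$ when $\tau$ is small. Then $\alpha_+=0$, and Theorem 1 gives symmetry.

Since $s_\tau=\rho+O(\tau+\sqrt\tau\|h\|)$, comparison with $h=0$ shows that maximizers have $\|h\|=O(\sqrt\tau)$. For such controls,
$$s_\tau=\rho+\tau(\chi(\rho)-\psi_0)+\sqrt2\rho\int_0^\tau h_2+O(\tau^2).$$
The linearized objective is largest at $h_1=0$ and $h_2=\sqrt2\rho\ell'(\rho)$. This gives (6). ∎

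### C.2 Strong non-linearity

For a smooth activation, define $x$ and $\theta$ by $d=\rho e^x$ and $n=\sqrt2\,d\sinh\theta$. Let $\mathbf e(\theta)$ be the unit vector in the direction $\big((1+\frac32\sinh^2\theta)^{1/2},2^{-1/2}\big)$.

**Lemma 8 (Slow variables).** *Fix $\tau$, and let $c\to\infty$ and $\gamma\to0$. Uniformly over $t\le\tau$ and over $h$ in a ball,*
$$x_t=\frac1{\sqrt2}\int_0^th_1+o(1),\qquad\theta_t=\frac{\sqrt3}2\int_0^t\mathbf e(\theta)\cdot\xi+o(\|\xi\|),$$
$$s^\circ_\tau=\tfrac\rho2e^{x_\tau}+o(1),\qquad s_\tau-s^\circ_\tau=\tfrac\rho2e^{x_\tau}\cdot\tfrac32\sinh^2\theta_\tau+o(\|\xi\|^2).$$

*Proof.* In this proof, constants do not depend on $c$ or $\gamma$, and $\iota\le1/c$. From $\dot d=\chi+\sqrt2qh_1$, we see that $d\asymp1$ and that $d$ is uniformly $\frac12$-Hölder.

The ratio $\varpi=q/m$ solves the linear equation $\dot\varpi=cd(1-\varpi)+\sqrt2\varpi h_1$. Variation of constants gives
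$$\varpi_t=1-e^{-c\int_0^td}+O(c^{-1/2}),\qquad q_t\asymp\min(\iota+ct,1).$$
Hence $\psi_1=c(4q-3d)+O(\gamma)\le-c/C$ at all times. For $t\ge c^{-1/2}$, both $q$ and $m$ equal $d/2+o(1)$.

Let $\bar n_t$ and $\bar s_t$ be the running maxima of $|n|$ and $s$. Variation of constants for $w$ and $s$ gives
$$|w_t|/q_t\le C\big(\bar n_t+c^{-1/2}\|\xi\|\sqrt{\bar s_t}\big),\qquad\bar s_t\le C\big(1+\bar n_t^2+c^{-1}\bar s_t\big).$$
For large $c$, it follows that $\bar s_t\le C(1+\bar n_t^2)$ and
$$|\dot n|\le C(1+|h|)(\bar n_t+\|\xi\|)+C|\xi|.$$
By Grönwall's inequality, $|n|+|w|/q\le C\|\xi\|$, and $n$ is $\frac12$-Hölder with constant $C\|\xi\|$.

The kernels in the variation of constants formulas have width $O(1/c)$, so we may freeze $d$ and $n$ in them. At $q=m=d/2$ we have $\psi_1\sim-cd$, $\psi_2\sim cd/4$ and $g=cd^2/2$. For $t\ge3c^{-1/2}$ we obtain, in turn,
$$w=\frac n4+o(\|\xi\|),\qquad s^\circ=\frac d2+o(1),\qquad s-s^\circ=\frac{3n^2}{8d}+o(\|\xi\|^2).$$
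This proves the claims for $s$ and $s^\circ$.

Substitute these values into (2). We get $\dot x=h_1/\sqrt2$ up to an $L^1$ error $o(1)$. In the equation for $n/d$ the terms in $h_1$ cancel, leaving
$$\tfrac d{dt}(n/d)=(1+\tfrac32\sinh^2\theta)^{1/2}h_3+2^{-1/2}h_4=\sqrt{3/2}\,\cosh\theta\;\mathbf e(\theta)\cdot\xi$$
up to an $L^1$ error $o(\|\xi\|)$. By Cauchy–Schwarz, the interval $[0,3c^{-1/2}]$ contributes errors of the same orders. Since $n/d=\sqrt2\sinh\theta$, the claim for $\theta$ follows. ∎

*Proof of part 2.* By Lemma 8 and Cauchy–Schwarz, reaching $(x,\theta)$ costs at least $(x^2+\frac23\theta^2)/\tau-o(1)$. This cost is attained in the limit by
$$h_1=\sqrt2x/\tau,\qquad h_2=0,\qquad\xi_t=\frac{2\theta}{\sqrt3\,\tau}\,\mathbf e(t\theta/\tau).$$
Put $\tilde\ell(x)=\ell(\frac\rho2e^x)$ and $\Upsilon(\theta)=\log(1+\frac32\sinh^2\theta)$. Then
$$F(\tau)\to\max_{x,\theta}\Big\{\tilde\ell\big(x+\Upsilon(\theta)\big)-\frac{x^2+\frac23\theta^2}\tau\Big\}.\tag{13}$$
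The endpoints of maximizers in (3) approach the maximizers of (13). Along them, $\frac12\|\xi\|^2-\frac23\theta_\tau^2/\tau\to0$.

Let $x_\nu=\log(2(\nu-T)/\rho)$, which exceeds $\frac29$. With $s=\frac\rho2e^x$,
$$\tilde\ell'(x)=\frac{s(\nu-s-T)}{2(s+T)^2}.$$
This is positive exactly when $x<x_\nu$. It has negative derivative on $[0,x_\nu]$, because $T\le\rho/2$.

The critical points of (13) satisfy $\tilde\ell'=2x/\tau$ and $\tilde\ell'\,\Upsilon'(\theta)=4\theta/3\tau$. There is exactly one with $\theta=0$, namely $(x_0,0)$ where $\tilde\ell'(x_0)=2x_0/\tau$. By (5), $x_0>\frac29$ exactly when $\tau>\tau_c$. A critical point with $\theta\ne0$ has
$$x=x(\theta):=\frac{2\theta}{3\Upsilon'(\theta)}=\frac29\,\frac\theta{\tanh\theta}\Big(1+\frac12\tanh^2\theta\Big),\qquad\tilde\ell'\big(x(\theta)+\Upsilon(\theta)\big)=\frac{2x(\theta)}\tau.\tag{14}$$
Both $x(\theta)$ and $\Upsilon(\theta)$ increase with $|\theta|$, starting from $\frac29$ and $0$. So (14) has exactly one pair of solutions $\pm\theta_*$ if $\tau>\tau_c$, and none otherwise.

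Suppose $\tau>\tau_c$. The second $\theta$-derivative of the objective at $(x_0,0)$ is $(6x_0-\frac43)/\tau>0$. The maximizers are therefore $(x_*,\pm\theta_*)$, where $x_*=x(\theta_*)$. Since $s^0_\tau\to\rho/2<\nu-T$, Theorem 1 applies, and both of its bounds tend to
$$r_*(\tau)=\frac{\sqrt2\,\nu\rho\,e^{x_*}\sinh\theta_*}{\sqrt{\nu-T-\frac\rho2e^{x_*+\Upsilon(\theta_*)}}}>0.$$
Expanding (14) in $\theta^2$ gives $\theta_*^2\asymp\tau-\tau_c$ near $\tau_c$.

Suppose instead that $\tau<\tau_c$. The only maximizer of (13) is $(x_0,0)$, so maximizers in (3) have $\|\xi\|\to0$. By Lemma 8,
$$\ell(s_\tau)-\ell(s^\circ_\tau)\le\Big(\tilde\ell'(x_0)\cdot\frac32\cdot\frac{3\tau}4+o(1)\Big)\|\xi\|^2=\Big(\frac94x_0+o(1)\Big)\|\xi\|^2.$$
Since $\frac94x_0<\frac12$, a non-zero $\xi$ costs more than it gains. Thus $\xi=0$ exactly for large $c$ and small $\gamma$, and the posterior is symmetric. ∎

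### C.3 Large depth

*Proof of part 3.* Rescale time to $[0,1]$. This replaces $c$ by $c\tau$, keeps $\gamma=0$, and changes the objective to $\ell(s_1)-\|h\|^2/2\tau$. Lemma 8 now applies as $\tau\to\infty$.

We have $x_\nu>\frac29$ and $\Upsilon(\theta)\sim\frac32\theta^2$ near zero. So there are $(x,\theta)$ and $\epsilon>0$ with
$$x+\Upsilon(\theta)>x_\nu,\qquad x^2+\tfrac23\theta^2\le x_\nu^2-\epsilon.$$
For large $\tau$, the corresponding control from C.2 has $s_1+T>\nu$, while $s^0_1+T<\nu$. Scaling this control down reaches $s_1+T=\nu$, where $\ell$ is largest.

Every maximizer therefore has $\frac12\|h\|^2\le x_\nu^2-\epsilon$ and $\ell(s_1)\ge\max\ell-O(1/\tau)$. By Lemma 8, $x_1^2\le x_\nu^2-\epsilon+o(1)$ and $x_1+\Upsilon(\theta_1)\to x_\nu$. Hence $\theta_1\ne0$ at every maximizer. Lemma 7 gives $\alpha_->0$, and Theorem 1 shows that the posterior is broken. ∎

## D Proofs of the technical lemmas

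*Proof of Lemma 1.* Take $\frac14$-nets of the two unit spheres, each of size at most $9^P$. Then $\|\mathcal N\|\le2\max u^\top\mathcal Nv$, with the maximum over the nets. For each pair $(u,v)$ and each $r>0$, the exponential martingale inequality gives
$$\mathbb P\Big(\exists t:\ u^\top\mathcal N_tv\ge A\sqrt r,\ \int_0^t\kappa^2\le r\Big)\le e^{-PA^2/2}.$$
Take $A^2/2=K+2\log9$. Sum over the nets and over the $O(\log P)$ dyadic values of $r$ from $P^{-2}$ to $2P$. ∎

*Proof of Lemma 7.* The equations for $d$, $m$ and $q$ give $m\asymp1$ and $q\asymp t+\iota$, as for (9). Since $g,Q\ge0$, $s$ is bounded below. With $z=w/\sqrt q$, the variable $M=s+z^2$ satisfies
$$\dot M=\psi_1M+g+\mathcal Q+\sqrt2z^2h_1+\sqrt2sh_2+2z\sqrt s\,h_3.$$
Grönwall's inequality bounds $M+w^2+n^2$. The pair $(w,n)$ then solves a linear system with forcing $O(|\xi|)$, so $|n|\le C\|\xi\|$. Consequently
$$|w_t|\le C\int_0^t(|n|+\sqrt q\,|h_3|)\le C(t+\iota)\|\xi\|.$$

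Now compare $(\iota,h)$ with $(\iota',h')$, where $\iota'\le\iota$, and put $\delta=\sqrt\iota+\|h-h'\|$. Grönwall's inequality gives
$$|q-q'|+|m-m'|\le C\big(\iota+(t+\iota)\|h-h'\|\big),$$
so $|\sqrt q-\sqrt{q'}|\le C\delta$. Define $D_t$ as in Lemma 5, with its first term $\sqrt\iota$ replaced by $\delta$. As there, $|z-z'|+|\sqrt s-\sqrt{s'}|\le CD_t$.

The derivatives of $M-M'$ and $n-n'$ are bounded by $C\Theta_t$, where $\Theta_t=(1+|h|)D_t+|h-h'|$. The derivative of $w-w'$ is bounded by $C(D_t+\delta|h|+\sqrt{t+\iota}\,\Theta_t)$. Cauchy–Schwarz gives $D_t^2\le C\delta^2+C\int_0^tD^2$, so $D_\tau\le C\delta$. This proves uniform convergence and the Lipschitz bound.

For $\iota>0$, the system is affine in $h$ with smooth coefficients. It is therefore weakly continuous on balls, by the Arzelà–Ascoli theorem and uniqueness. The uniform limit inherits this property. Since $\ell$ is bounded above and the norm is weakly lower semicontinuous, the maximizers form a non-empty weakly compact set.

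Finally, let $\nu\ne s^0_\tau+T$. The function $\ell$ increases up to $s=\nu-T$ and decreases afterwards. A control that carries $s_\tau$ beyond this point can be scaled down to reach it exactly, which improves the objective. A control that reaches it exactly is improved by scaling by $1-\epsilon$: the saving has order $\epsilon$, while the loss is $O(\epsilon^2)$. This proves the claim about signs.

Suppose that a maximizer has $s_\tau+T>\nu$ and $\xi\ne0$. By (12), $s^\circ_\tau\le s_\tau$. If $s^\circ_\tau+T\ge\nu$, removing $\xi$ improves the objective. Otherwise, scaling $\xi$ down until $s_\tau+T=\nu$ improves it. Both cases contradict maximality, so $\xi=0$. ∎
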